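# On the Growth of the Residual in Saturating Active Set Algorithms for Least Squares Control Allocation

Claude

*Autonomous unpublished manuscript*

Abstract— **Schofield's modified active set algorithm for bound-constrained least squares saturates all infeasible variables at once, and uses a multiplier test to decide which of them to fix. In this paper the worst-case effect of this update on the residual is determined to leading order. Over full-rank problems of any size with condition number at most $M$, the worst-case growth rate per iteration is $M/8+O(1)$. If all violated bounds are fixed, as in redistribution methods, the rate lies between $(M-1/M)/4$ and $\max\{1,(M+1/M)/4\}$. For large $M$ the test therefore halves the rate, and does no more. Problems with $n$ variables and bounded condition number are also constructed on which the modified algorithm reaches $2^{\Omega(n)}$ times the optimal residual and never recovers. This order is the worst possible.**

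## I. INTRODUCTION

Control allocation with actuator limits leads to problems of the form:

$$\begin{array}{rl}\min & q(u)=\|Au-b\|^2\\ \text{subject to} & \underline u\le u\le\overline u\end{array}\tag{1}$$

where $u\in\mathbb R^n$ and the norm is Euclidean. The classical active set algorithm used for this purpose [2] stops each step at the first bound it meets, so its cost never increases. In [1], Schofield proposed to take the whole step, saturate the result, and fix those saturated variables whose multipliers have the correct sign. The justification is that at least one saturated bound is active at the optimum, a principle going back to Theil and van de Panne [6]. Termination within $2n-1$ iterations is stated in [1, Proposition 1]. The older redistribution methods [3], [4] fix all violated bounds without a test, and are known to miss the optimum in some cases [5].

Worst-case studies of related algorithms have mostly concerned the number of iterations. Exponential lower bounds are known for Wolfe's method [7], and recently also for the Lawson–Hanson algorithm [8]. Both are descent methods. Block exchange methods terminate under assumptions on the conditioning [9], but can cycle in general [10]. For a given parametric problem, iteration counts can be certified offline [11]. In quantization, there is an example in which clamping followed by re-optimization does worse than plain rounding [12].

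A real-time allocator may have to apply whichever iterate it has reached, so the quality of the iterates also matters. Saturating the unconstrained minimum loses at most a factor $\operatorname{cond}(A)$ in the residual. It is natural to hope that the principle behind [1] can be strengthened to a similar guarantee for the later iterates. No earlier answer to this question is known to the author.

In this paper it is shown that no such guarantee holds, and the rate at which it fails is found. The matrix $A$ is assumed to have full column rank, and arithmetic is exact. Let $\rho_1(M)$ and $\rho_2(M)$ be the worst-case growth rates per iteration of the residual with and without the test, over problems of all sizes with $\operatorname{cond}(A)\le M$. Then, for $M>1$:

$$\frac{M-1/M}{8}\le\rho_1(M)\le\frac M8+9\tag{2}$$

$$\frac{M-1/M}{4}\le\rho_2(M)\le\max\Big\{1,\frac{M+1/M}{4}\Big\}\tag{3}$$

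Redistribution has an approximation factor independent of $n$ when $M<2+\sqrt3$, and can lose an exponential factor when $M>2+\sqrt5$. For the algorithm of [1], the exponential loss can be made permanent once $M$ exceeds an absolute constant. The bound of $2n-1$ iterations thus fails, and it cannot be restored by allowing more iterations, bounding the condition number by a large constant, and accepting an approximate solution.

## II. CONTROL ALLOCATION

The weighted least squares allocation cost is:

$$q(u)=\|W_u(u-u_d)\|^2+\gamma\|W_v(Bu-v)\|^2\tag{4}$$

where $B$ is the control effectiveness matrix and $v$ is the virtual control. For nonsingular $W_u$ this gives a problem (1) of full column rank. It is assumed that $\underline u_i<\overline u_i$ for all $i$.

Let $H=A^TA$, let $\hat u$ be the unconstrained minimum, and let $u^*$ solve (1). The *residual* of a point is measured from the unconstrained minimum:

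$$R(u)=\|A(u-\hat u)\|=\sqrt{q(u)-q(\hat u)}$$

In all examples below $A$ is square, so that $R(u)=\|Au-b\|$. Only the case $R^*=R(u^*)>0$ is of interest.

Conversely, every full-rank problem (1) is an allocation problem with fewer virtual controls than actuators, up to a constant in the cost. If $\lambda$ is the least eigenvalue of $H$, take $W_u=\sqrt\lambda I$, $B^TB=H-\lambda I$, $u_d=\hat u$, $v=B\hat u$, $W_v=I$ and $\gamma=1$.

Given a bound $M>1$ on the ratio $\operatorname{cond}(A)$ of the extreme singular values, define:

$$C=\tfrac12(M+1/M),\qquad\tau=\tfrac12(M-1/M),\qquad C^2=1+\tau^2$$

For the upper bounds, the problem is translated and the cost scaled so that $\hat u=0$ and the eigenvalues of $H$ lie in $[1/M,M]$. Then $R(x)^2=x^THx$, and for every $x$:

$$\|x\|\le\sqrt M R(x),\qquad\|Hx\|\le\sqrt M R(x),\qquad R(x)\le\sqrt M\|x\|\tag{5}$$

Since $(H-I/M)(MI-H)$ is positive semidefinite, a form of the Kantorovich inequality [13] also holds:

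$$\|x\|\,\|Hx\|\le\tfrac12\big(\|x\|^2+\|Hx\|^2\big)\le C\,x^THx\tag{6}$$

## III. ACTIVE SET ALGORITHMS

The working set $\mathcal W_t$ contains the variables held at a bound in iteration $t$, and its complement $\mathcal F_t$ contains the free variables. Componentwise saturation to the bounds is written $\operatorname{sat}$. For an index set $S$, the vector $x_S$ equals $x$ on $S$ and is zero elsewhere.

### A. The Modified Algorithm

Algorithm 1 below is Algorithm 2 of [1], with its update in the form [1, (15)].

**Algorithm 1: Saturation with multiplier test**

Start from a feasible $u^0$ and a set $\mathcal W_0$ of bounds active there. For $t=0,1,2,\dots$:

1. Find the minimizer $y^t=u^t+p^t$ of $q$ subject to $p^t_i=0$ for $i\in\mathcal W_t$, and set $u^{t+1}=\operatorname{sat}(y^t)$.
2. If $y^t$ is feasible, stop if no multiplier is negative. Otherwise release the bound with the most negative multiplier.
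3. If $y^t$ is infeasible, add to the working set each bound active at $u^{t+1}$ whose multiplier there is nonnegative.

The multiplier is $\frac12\partial q/\partial u_i$ for a lower bound, and its negative for an upper bound. An iteration is called *saturating* if $y^t$ is infeasible.

A *cold start* has $\mathcal W_0=\emptyset$. The iterates $u^1,u^2,\dots$ then do not depend on $u^0$. Since $\operatorname{sat}(0)$ is the shortest feasible vector, (5) gives:

$$R(u^1)\le\sqrt M\|u^*\|\le MR^*\tag{7}$$

### B. Redistribution

Algorithm 2 applies the scheme of [3], [4] to the cost in (1).

**Algorithm 2: Saturation without multiplier test**

Start with $\mathcal W_0=\emptyset$. For $t=0,1,2,\dots$:

1. Compute $y^t$ and $u^{t+1}$ as in Algorithm 1.
2. Stop if $y^t$ is feasible. Otherwise add every bound violated by $y^t$ to the working set.

For either algorithm, the iterates are regarded as constant after termination. Let $\Lambda_t(M)$ be the supremum of $R(u^t)/R^*$ after a cold start, over problems of all sizes with $\operatorname{cond}(A)\le M$. The rates $\rho_1$ and $\rho_2$ are the values of $\limsup_{t\to\infty}\Lambda_t(M)^{1/t}$ for Algorithms 1 and 2.

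## IV. BOUNDS ON THE RESIDUAL

### A. Growth with the Multiplier Test

The upper bound in (2) rests on a recursion for the step lengths, given in the following lemma.

**Lemma 1:** If iteration $t$ of Algorithm 1 is saturating, then $\|p^{t+1}\|\le\frac12(M+1)\|p^t\|$. If iteration $t-1$ is also saturating, then:

$$\|p^{t+1}\|\le\Big(\frac C4+\frac12\Big)\|p^t\|+\frac{5C}4\|p^{t-1}\|\tag{8}$$

*Proof:* Write $p=p^t$, $F=\mathcal F_{t+1}$ and $V=\mathcal F_t\setminus F$. Let $s=s^t=y^t-u^{t+1}\ne0$ be the part of the step removed by saturation, and let $e=s^THs>0$. Since $u^t$ is feasible, each $s_i$ lies between $0$ and $p_i$. In particular $\|s\|\le\|p\|$.

The vector $Hy^t$ vanishes on $\mathcal F_t$, so $Hu^{t+1}=-Hs$ there. If $i\in V$ is added at its upper bound, the test gives $(Hs)_i\ge0$, while $p_i-s_i\ge0$. Both signs are reversed at a lower bound. Hence $s_i(Hs)_i\le p_i(Hs)_i$ on $V$. For $i\in F$, either $s_i=0$ or the test has failed, so $s_i(Hs)_i\le0$. Summation gives:

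$$e\le p_V^THs\tag{9}$$

The next step is supported on $F$, and is determined by:

$$(Hp^{t+1})_F=(Hs)_F\tag{10}$$

Define $z=s-2p^{t+1}$, which is supported on $\mathcal F_t$. By (10):

$$z^THz=e,\qquad(Hz)_F=-(Hs)_F\tag{11}$$

Also $\|p^{t+1}\|\le\frac12(\|p\|+\|z\|)$. By (5), $\|z\|\le\sqrt{Me}\le M\|p\|$, which proves the first claim.

Now let $\tilde p=p_F-p_V$, which has the same length as $p$. From (9) and (11):

$$2e\le2p^THs-2p_F^THs=2p^THs+2p_F^THz=\tilde p^THz+p^TH(z+2s)$$

If iteration $t-1$ is saturating, (10) for that iteration shows that $Hp=Hs^{t-1}$ on $\mathcal F_t$. Since $z+2s$ is supported there, $p$ may be replaced by $s^{t-1}$ in the last term. Therefore:

$$2e\le\|p\|\,\|Hz\|+\|p^{t-1}\|\big(\|Hz\|+2\|Hs\|\big)$$

Multiply by $\|z\|/e$. By (6), $\|z\|\|Hz\|\le Ce$, and by (5), $\|z\|\|Hs\|\le Me\le2Ce$. This gives $2\|z\|\le C\|p\|+5C\|p^{t-1}\|$, and (8) follows. ■

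The lemma concerns consecutive saturating iterations, but it is enough to control complete runs, including releases.

**Proposition 1:** Let $\operatorname{cond}(A)\le M$ and $\Theta=M/8+9$. From any start, Algorithm 1 satisfies:

$$R(u^t)\le32\,\Theta^tR(u^0),\qquad t\ge1$$

After a cold start, $R(u^0)$ may be replaced by $R^*$.

*Proof:* Since $(p^t)^THy^t=0$, every iteration has $R(u^t)^2=R(y^t)^2+R(p^t)^2$. Thus a non-saturating iteration does not increase the residual, and $\|p^t\|\le\sqrt MR(u^t)$ always holds.

Consider $j\ge1$ consecutive saturating iterations, beginning at iteration $k$. The choice of $\Theta$ gives $(M+1)/2\le4\Theta$ and:

$$\Theta^2-\Big(\frac C4+\frac12\Big)\Theta\ge8\Theta\ge\frac{5C}4$$

By Lemma 1 and induction, $\|p^{k+i}\|\le4\Theta^i\|p^k\|$ for $0\le i\le j$. Iteration $k+i$ moves the iterate by at most $\|p^{k+i}\|$, so by (5):

$$R(u^{k+j})\le\Big(1+M+4M\sum_{i=1}^{j-1}\Theta^i\Big)R(u^k)\le K\Theta^jR(u^k),\qquad K=\frac{4M}{\Theta-1}$$

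Clearly $K\le32$. Also $K\le\Theta$, because $\Theta(\Theta-1)\ge(M/8+8)^2\ge4M$.

Divide the first $t$ iterations into maximal saturating stretches and non-saturating iterations. Each stretch except the first is preceded by a non-saturating iteration, to which its factor $K\le\Theta$ is charged. This proves the bound. After a cold start one may take $u^0=u^*$ without changing the later iterates. ■

### B. Growth without the Multiplier Test

For Algorithm 2 there is a one-step estimate in terms of the differences $d^t=y^t-y^{t-1}$.

**Lemma 2:** In Algorithm 2, $\|d^{t+1}\|\le\frac C2\|d^t\|$ whenever $t\ge1$ and $y^{t+1}$ is computed.

*Proof:* The vector $d^j$ vanishes on $\mathcal W_{j-1}$, and $Hd^j$ is supported on $\mathcal W_j$. The working sets increase, so the $d^j$ are mutually $H$-orthogonal.

Let $V=\mathcal W_{t+1}\setminus\mathcal W_t$, $r=d^{t+1}_V\ne0$ and $h=Hd^{t+1}$. Then:

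$$(d^t)^Th=0,\qquad e:=(d^{t+1})^Th=r^Th>0$$

For $i\in V$, the value $y_i^{t-1}$ satisfied its bounds, since otherwise $i$ would have been fixed earlier. The violated bound $y_i^{t+1}$ therefore lies between $y_i^{t-1}$ and $y_i^t$. It follows that $-r^Td^t\ge\|r\|^2$. Reflecting $d^t$ in the hyperplane orthogonal to $r$ gives:

$$\|d^t\|\,\|h\|\ge\Big(d^t-2\frac{r^Td^t}{\|r\|^2}r\Big)^Th\ge2e$$

By (6), $e\ge\|d^{t+1}\|\,\|h\|/C$, and the claim follows. ■

**Proposition 2:** If $\operatorname{cond}(A)\le M$, then Algorithm 2 satisfies:

$$R(u^t)\le M^2\Big(\sum_{j=0}^{t-1}(C/2)^{2j}\Big)^{1/2}R^*,\qquad t\ge1$$

If $M<2+\sqrt3$, this is at most $M^2(1-C^2/4)^{-1/2}R^*$ for all $n$ and $t$.

*Proof:* If iteration $t-1$ is saturating, then $u^t=d^1+\dots+d^{t-1}+r$, where $r$ is the part of $d^t$ on the newly fixed variables. The terms are $H$-orthogonal, so $R(u^t)^2\le M\sum_{j\le t}\|d^j\|^2$. At termination the same holds with $r$ and $d^t$ omitted.

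By (5) and (7), $\|d^1\|^2\le MR(y^1)^2\le MR(u^1)^2\le M^3(R^*)^2$. Lemma 2 now gives the bound. Finally, $C<2$ is equivalent to $M<2+\sqrt3$. ■

### C. A Bound Independent of the Iteration Count

Algorithm 1 need not terminate, so a bound in terms of $n$ is also of interest.

**Proposition 3:** If $\operatorname{cond}(A)\le M$, then after a cold start Algorithm 1 satisfies $R(u^t)\le2M^{2n+1}R^*$ for all $t\ge1$.

*Proof:* Mark the bounds violated by the origin, of which there is at least one. Mark any other bound when it first enters the working set. Let $\Sigma$ be the sum of the squares of the marked bounds. Initially $\Sigma=\|\operatorname{sat}(0)\|^2$.

Consider an iteration with minimizer $y$, working set $\mathcal W$ and free set $\mathcal F$. Since $R(y)\le R(y_{\mathcal W})$, (5) gives $\|y\|^2\le M^2\|y_{\mathcal W}\|^2$. As $\|y_{\mathcal W}\|^2\le\Sigma$, it follows that $\|y\|^2\le M^2\Sigma$ and $\|y_{\mathcal F}\|^2\le(M^2-1)\Sigma$.

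A newly marked bound on variable $i\in\mathcal F$ lies between $0$ and $y_i$. An iteration therefore multiplies $\Sigma$ by at most $M^2$, and at most $2n-1$ iterations mark a new bound. Thus $\|y\|\le M^{2n}\|\operatorname{sat}(0)\|$ throughout. The claim follows from $\|\operatorname{sat}(y)\|\le\|y\|+\|\operatorname{sat}(0)\|$, $\|\operatorname{sat}(0)\|\le\|u^*\|$ and (5). ■

## V. EXAMPLES

In this section the normalization of Section II is dropped. The origin is a feasible point, so $R^*\le R(0)$.

### A. A Chain which Passes the Test

The first example is a chain of groups of three actuators. In each group two actuators saturate by unequal amounts, and the imbalance drives the next group out of its bounds. The third actuator stays free, and causes both saturated bounds to pass the test.

**Proposition 4:** Let $M>1$, $0<\theta<(M-1/M)/8$ and $m\ge1$. There is a problem with $3m$ variables, $\operatorname{cond}(A)\le M$ and bounds symmetric about the origin, on which Algorithm 1 with a cold start gives:

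$$R(u^t)\ge\theta^tR(0)\ge\theta^tR^*>0,\qquad1\le t\le m$$

*Proof:* Write the variables of group $j=1,\dots,m$ as $(\alpha_j/\sqrt6,\ \beta_j/\sqrt3,\ \zeta_j/\sqrt2)$, and define:

$$N_j=\frac{\alpha_j+2\beta_j+3\zeta_j}6,\qquad D_j=\frac{\alpha_j-\beta_j}3,\qquad E_j=\frac{\alpha_j+2\beta_j-3\zeta_j}6$$

These are orthonormal coordinates, since $N_j^2+D_j^2+E_j^2=\alpha_j^2/6+\beta_j^2/3+\zeta_j^2/2$. With the constants $D_0=1$, $\omega=1+2\tau^2$ and $P_j=\tau\theta^{j-1}$, the problem is:

$$q=\sum_{j=1}^m\Big[(N_j+\tau D_{j-1})^2+C^2D_j^2+\omega E_j^2\Big]\tag{12}$$

$$|\alpha_j|\le P_j-4\theta^j,\qquad|\beta_j|\le P_j-\theta^j,\qquad|\zeta_j|\le2P_j\tag{13}$$

All right-hand sides in (13) are positive, because $4\theta<\tau$.

The quadratic part of (12) splits into the terms $N_1^2$, $C^2D_m^2$ and $\omega E_j^2$, together with a form in $(D_{j-1},N_j)$ for each $j\ge2$. This form has the matrix:

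$$\begin{pmatrix}\omega&\tau\\ \tau&1\end{pmatrix}$$

Its trace is $2C^2$ and its determinant is $C^2$, so its eigenvalues are $C/M$ and $CM$. The diagonal entries $1$ and $\omega$, and their mean $C^2$, lie between these. Hence $\operatorname{cond}(A)\le M$.

It is shown by induction that the $j$th iteration fixes exactly $\alpha_j$ and $\beta_j$, at their lower bounds, which gives $D_j=\theta^j$. Suppose this has happened for all earlier groups, and consider the next subproblem.

For $l<j$, put $\zeta_l=-P_l+x$. The part of the cost depending on $x$ is $(\theta^l+x/2)^2+\omega(\theta^l-x/2)^2$. Its minimizer has $|x|\le2\theta^l<P_l$, so $\zeta_l$ lies strictly within its bounds.

The summands of (12) with index at least $j$ all vanish when $\alpha_j=\beta_j=\zeta_j=-P_j$ and the later groups are zero. This is therefore the minimizer. Only the lower bounds on $\alpha_j$ and $\beta_j$ are violated, and no other free variable is at a bound.

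Saturation raises $\alpha_j$ by $4\theta^j$ and $\beta_j$ by $\theta^j$. At the saturated point, $N_j+P_j=D_j=E_j=\theta^j$ and the later groups are zero. Set $\omega_j=\omega$ for $j<m$ and $\omega_m=C^2$. Differentiation gives:

$$\frac12\frac{\partial q}{\partial\alpha_j}=\frac{1+\omega+2\omega_j}6\theta^j,\qquad\frac12\frac{\partial q}{\partial\beta_j}=\frac{1+\omega-\omega_j}3\theta^j\tag{14}$$

Both are positive since $\omega_j\le\omega$. Both bounds are added, which completes the induction.

The unconstrained minimum has cost zero and is infeasible. Finally, $q(0)=\tau^2$, while $q(u^t)\ge C^2D_t^2\ge\tau^2\theta^{2t}$. ■

Propositions 1 and 4 prove (2). Exponential growth occurs for every $M>4+\sqrt{17}\approx8.12$. For comparison, the matrix $A$ in the two-dimensional example of [1] has condition number $10.4$.

### B. A Chain for Redistribution

Without the test the third actuator is unnecessary, and the rate doubles.

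**Proposition 5:** Let $M>1$, $0<\theta<(M-1/M)/4$ and $m\ge1$. There is a problem with $2m$ variables and $\operatorname{cond}(A)\le M$ on which Algorithm 2 gives $R(u^t)\ge\theta^tR^*>0$ for $1\le t\le m$, and returns $u^m$.

*Proof:* Let group $j$ consist of $(\alpha_j/\sqrt2,\ \beta_j/\sqrt2)$, with orthonormal coordinates $N_j=(\alpha_j+\beta_j)/2$ and $D_j=(\alpha_j-\beta_j)/2$. Use the cost (12) without the terms in $E_j$, so that again $\operatorname{cond}(A)\le M$. Take the bounds:

$$|\alpha_j|\le P_j/2-\theta^j,\qquad|\beta_j|\le P_j/2+\theta^j$$

Both right-hand sides lie in $(0,P_j)$, because $2\theta<\tau$.

If the earlier groups are fixed and $D_{j-1}=\theta^{j-1}$, the minimizer has $\alpha_j=\beta_j=-P_j$ and all later groups zero. Exactly these two variables are fixed, at their lower bounds, giving $D_j=\theta^j$. The cost estimate is as before. After $m$ iterations no free variable remains, so $u^m$ is returned. ■

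Propositions 2 and 5 prove (3). A value $\theta>1$ is available whenever $M>2+\sqrt5$.

### C. A Loss which is Never Recovered

Algorithm 1 can release bounds, so the growth in Proposition 4 might appear to be a transient. It will now be made permanent, by letting the end of the chain drive a small problem which takes up all later releases.

**Lemma 3:** From a cold start, Algorithm 1 cycles with period five on the problem:

$$A_c=\begin{pmatrix}1&0&0&0\\1&6&0&0\\-3&18&-18&0\\0&15&15&-15\end{pmatrix},\qquad b_c=\begin{pmatrix}18\\12\\18\\0\end{pmatrix}$$

with $0\le x_1,x_2,x_3\le20$ and $|x_4|\le20$.

*Proof:* The iterations are listed below, where $g=A_c^T(A_c\operatorname{sat}(y)-b_c)$. Only lower bounds become active.

| Working set | Minimizer $y$ | $g$ | Action |
|---|---|---|---|
| $\emptyset$ | $(18,-1,-5,-6)$ | $(222,90,2646,-1350)$ | add 2, 3 |
| $\{2,3\}$ | $(-24/11,0,0,0)$ | $(24,-396,324,0)$ | add 1 |
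| $\{1,2,3\}$ | $(0,0,0,0)$ | $(24,-396,324,0)$ | release 2 |
| $\{1,3\}$ | $(0,1.1,0,1.1)$ | $(-28.8,0,-32.4,0)$ | release 3 |
| $\{1\}$ | $(0,2,1,3)$ | $(-18,0,0,0)$ | release 1 |

The working set is then empty again. ■

The count in the proof of [1, Proposition 1] does not allow for released bounds repeatedly re-entering the working set, as they do here.

**Proposition 6:** There is an absolute constant $M_0$ with the following property. For every $m\ge1$ there is a problem with $n=3m+4$ variables and $\operatorname{cond}(A)\le M_0$ on which Algorithm 1 with a cold start gives:

$$R(u^t)\ge2^{(n-4)/3}R^*>0\qquad\text{for all }t\ge m$$

*Proof:* Take the chain (12), (13) with $\tau=9$ and $\theta=2$. Translate the problem of Lemma 3 so that its feasible box $X$ has the origin in its interior. The new $b_c$ is nonzero, since the unconstrained minimum is infeasible. Scale $A_c$ and $b_c$ by a common factor so that $\|b_c\|=\tau$. Neither operation affects the cycle.

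For a constant $L\ge1$ to be chosen, append four variables $\xi\in(2^m/L)X$, and add to (12) the term:

$$\|LA_c\xi-D_mb_c\|^2\tag{15}$$

In the first $m$ iterations the subproblem minimizers of the chain have $D_m=0$. They remain minimizers with $\xi=0$, which is strictly feasible. The only effect of (15) is on the test in the $m$th iteration, where $\omega_m$ in (14) becomes $C^2+\tau^2=\omega$. Both bounds still pass. After $m$ iterations, therefore, all $\alpha_j$ and $\beta_j$ are fixed, $D_m=2^m$, and $\xi$ is free.

As long as these bounds remain fixed, the subproblem values of the $\zeta_j$ do not depend on $\xi$ and are strictly feasible. With $\xi=(2^m/L)x$, the term (15) equals $4^m\|A_cx-b_c\|^2$. Thus $x$ follows the cycle of Lemma 3, provided that no bound of the chain is released.

At the three releasing iterations of the cycle, the multipliers of $\xi$ are $L2^m$ times those of the small problem. The most negative of them is at most $-cL2^m$, for an absolute constant $c>0$. Each chain variable occurs in a bounded number of the squared expressions in (12) and (15), with bounded coefficients. These expressions have size $O(2^m)$ and do not depend on $L$. The multipliers of the chain are therefore at most $c'2^m$ in magnitude, with $c'$ absolute. Fix $L>c'/c$. Then no bound of the chain is ever released, and for all $t\ge m$:

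$$q(u^t)\ge C^24^m\ge4^mq(0)$$

The unconstrained minimum again has cost zero and is infeasible, so the stated inequality follows.

It remains to bound the condition number. Let $w$ denote the chain variables. The quadratic part of the cost is the sum of (15) and a form in $w$ whose eigenvalues lie between two positive absolute constants. Since $|D_m|\le\|w\|$, this sum is $O(\|w\|^2+\|\xi\|^2)$. Conversely, if the sum is at most one, then $\|w\|=O(1)$, and (15) gives $\|\xi\|=O(1)$ because $A_c$ is invertible. All these constants are independent of $m$. ■

By Propositions 3 and 6, for every fixed $M\ge M_0$ the worst-case value of $R(u^t)/R^*$ after a cold start is $2^{\Theta(n)}$, at iteration $2n-1$ and at every later iteration. Other values of $n$ are covered by appending at most two independent variables which never reach a bound.

### D. Discussion

The examples use exact arithmetic and involve no ties in the test or the release rule. They are worst-case constructions: the actuator ranges grow geometrically along the chain, and in the form (4) the number of virtual controls grows with $n$. They do not conflict with the good average performance reported in [1] for four actuators.

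For real-time use, the results show that the last iterate should not be applied without a check. By (7), returning the best iterate of a cold-started run guarantees a residual of at most $MR^*$. A search along the projected path with a decrease condition, as in gradient projection methods [14], prevents the growth altogether.

## VI. CONCLUSIONS

The worst-case growth rate of the residual in Schofield's algorithm has been shown to be $M/8+O(1)$ per iteration, against $M/4+O(1/M)$ for redistribution. At a sufficiently large fixed condition number, the resulting loss can be exponential in the number of variables and can persist under any iteration limit. For redistribution, the change from bounded to exponential loss occurs between $M=2+\sqrt3$ and $M=2+\sqrt5$. Its exact position remains open, as do the additive term in (2) and the least condition number at which Algorithm 1 can lose an exponential factor.
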